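\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{subcaption}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EH}{\textsc{Evil Hangman}}
\newcommand{\VC}{\textsc{Vertex Cover}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{coNP}}}
\newcommand{\problembox}[2]{%
  \begin{center}
  \setlength{\fboxsep}{8pt}
  \fbox{\parbox{0.9\textwidth}{\hfill #1\par\medskip #2}}
  \end{center}}

\title{A Short Proof of the Hardness of Evil Hangman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Evil Hangman, a guesser tries to uncover a word letter by letter, against a
setter who may give any answers that remain compatible with some word of a known
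language. Barbay and Subercaseaux proved that, when the alphabet and the list of
words are part of the input, it is \coNP-hard to decide whether the setter can
force a given number of failed guesses, even for words of length $4$. Their proof
combines the hardness of Dominating Set on $3$-regular graphs with an encoding
computed from perfect matchings. We give a shorter proof, by a reduction from
ordinary Vertex Cover that writes down one word per edge and adds some words made
of a single repeated letter. The same argument gives hardness for every fixed
word length of at least $2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\textsc{Hangman} opposes a \emph{setter}, who thinks of a word, to a
\emph{guesser}, who knows its length and asks about one letter at a time. The
setter shows where that letter occurs, and the guess \emph{fails} if it occurs
nowhere. The guesser wants to uncover the word with few failed guesses.

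In \EH, a variant familiar as a programming exercise~\cite{Parlante}, the setter
never commits to a word: she only has to make sure that some word of the language
fits all of her answers. Barbay and Subercaseaux~\cite[Theorem~2]{BS} proved that
deciding whether she can force $d$ failed guesses is \coNP-hard, even for words
of length $4$. They start from the \NP-hardness of \textsc{Dominating Set} on
$3$-regular graphs, due to Kikuno et al.~\cite{Kikuno}, and spell each closed
neighborhood as a word. A guesser who queries a dominating set is then sure to
find one letter of the word. The main work is to prevent further failures after
this first success. To that end they arrange the letters so that no two words
agree in any position, by splitting an auxiliary bipartite graph into three
perfect matchings with Hall's theorem and a matching algorithm.

This suggests asking \textbf{whether hardness can be proved with no control over
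the degrees of the graph or the order of the letters}. It can. We let the guesser
finish by brute force after an early success, and we add enough unrelated words
to the language that granting him such a success is of no use to the setter.

We keep the outline of Barbay and Subercaseaux: letters are vertices, the guesser
queries a covering set, and the setter rejects the opening queries. Our added
words, each of which repeats a letter of its own, also appear in their paper,
where they serve to defeat the greedy setter~\cite[Theorem~1]{BS}. In a similar
spirit, Parameswaran et al.~\cite{Parameswaran} use isolated candidates in a
reduction to a graph search problem, whose worst case consists of negative
answers only. The cost of finishing after a first success also arises in
\textsc{Wordle}. There, Lokshtanov and Subercaseaux~\cite{LS} absorb it, for
words of length $5$, through the hardness of approximating domination in
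$4$-regular graphs, and Rosenbaum~\cite{Rosenbaum}, who uses words of unbounded
length, absorbs an error of one by doubling the graph. We know of no earlier
proof of the theorem on \EH\ other than the original one.

After fixing the rules (in Section~\ref{sec:preliminaries}), we prove (in
Section~\ref{sec:hardness}) that \EH\ is \coNP-hard for every fixed word length
$k\geq 2$. The case $k=4$ is the theorem of Barbay and Subercaseaux. The only
result that the proof quotes is the \NP-hardness of \VC\ on arbitrary graphs.
Section~\ref{sec:discussion} compares the two reductions and explains why the
length cannot be lowered further.

As in~\cite{BS}, both players know the language, and the alphabet is part of the
input.

\section{Preliminaries}
\label{sec:preliminaries}

A game is played on a nonempty language $L\subseteq\Sigma^k$, where $\Sigma$ is a
finite alphabet. In each turn the guesser queries a letter $s\in\Sigma$ that he
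has not queried before, and the setter answers by revealing a set
$B\subseteq\{1,\dots,k\}$ of positions. A word is \emph{consistent} with this
answer if $B$ is exactly the set of positions at which it has the letter $s$. The
setter's only constraint is that, after every turn, some word of $L$ is
consistent with all the answers given so far.

If $B=\emptyset$, we say that the setter \emph{rejects} the query, and that the
guess \emph{fails}; otherwise it \emph{succeeds}. We let the game run until all
$k$ positions are revealed, and count the failed guesses. We write $s^j$ for the
letter $s$ repeated $j$ times.

\section{Hardness of Forcing Failed Guesses}
\label{sec:hardness}

The decision problem is the one introduced by Barbay and Subercaseaux~\cite{BS}.

\problembox{\EH}{The input is a language $L\subseteq\Sigma^k$, listed word by
word, and an integer $d$. Does the setter have a strategy that causes at least
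$d$ failed guesses against every guesser?}

The idea is to spell the edges of an $n$-vertex graph as words, and to add $n$
\emph{decoy words}, each made of its own new letter. To meet every word, the
guesser needs a vertex cover and all $n$ new letters. He starts with the cover.
If one of those guesses succeeds, all the decoys are ruled out at once, and the
$n$ queries he had set aside for them suffice to try every vertex of the graph.

\begin{theorem}\label{thm:main}
For every fixed $k\geq 2$, and in particular for $k=4$, \EH\ restricted to words
of length $k$ is \coNP-hard.
\end{theorem}

\begin{proof}
We reduce from the complement of \VC.
\begin{itemize}
\item By Theorem~\ref{thm:karp}, this complement is \coNP-hard.
\item Definition~\ref{def:reduction} turns an instance $(G,t)$ of \VC, in
  polynomial time, into an instance $(L,d)$ of \EH\ with words of length $k$.
\item By Lemmas~\ref{lem:guesser} and~\ref{lem:setter}, $(L,d)$ is positive
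  exactly when $(G,t)$ is negative.\qedhere
\end{itemize}
\end{proof}

We now supply these items in order. A \emph{vertex cover} of a graph is a set of
vertices containing at least one endpoint of each edge.

\problembox{\VC}{The input is a simple graph $G=(V,E)$ with $n\geq 1$ vertices,
and an integer $t\geq 0$. Does $G$ have a vertex cover of size at most $t$?}

\begin{theorem}[Karp~\cite{Karp}]\label{thm:karp}
\VC\ is \NP-hard.
\end{theorem}

\begin{definition}[Padded Edge Language]\label{def:reduction}
Given $(G,t)$, let $X$ be a set of $n$ letters disjoint from $V$, and let
$\Sigma=V\cup X$. Writing the endpoints of each edge in an arbitrary order, set
\[
  L \;=\; \underbrace{\{\,u\,v^{k-1} \mid uv\in E\,\}}_{\text{edge words}}
  \;\cup\; \underbrace{\{\,x^{k} \mid x\in X\,\}}_{\text{decoy words}}
  \qquad\text{and}\qquad d \;=\; n+t.
\]
\end{definition}

\begin{figure}[t]
\centering
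\begin{subfigure}[b]{0.32\textwidth}
  \centering
  \begin{tikzpicture}[every node/.style={draw,circle,minimum size=6mm,inner sep=0pt}]
    \node (a) at (0,1.2) {\texttt{a}};
    \node (b) at (-1.1,0) {\texttt{b}};
    \node (c) at (0,0) {\texttt{c}};
    \node (e) at (1.1,0) {\texttt{e}};
    \draw (a) -- (b);
    \draw (a) -- (c);
    \draw (a) -- (e);
  \end{tikzpicture}
  \caption{A graph covered by $\{\texttt{a}\}$}
\end{subfigure}
\begin{subfigure}[b]{0.28\textwidth}
  \centering
  \begin{tabular}{c}
    \texttt{abbb}\\ \texttt{accc}\\ \texttt{aeee}
  \end{tabular}
  \caption{Edge words}
\end{subfigure}
\begin{subfigure}[b]{0.28\textwidth}
  \centering
  \begin{tabular}{c}
    \texttt{wwww}\\ \texttt{xxxx}\\ \texttt{yyyy}\\ \texttt{zzzz}
  \end{tabular}
  \caption{Decoy words}
\end{subfigure}
\caption{The reduction for $k=4$, $n=4$ and $t=1$, which gives $d=5$. The guesser
opens with \texttt{a}. If this succeeds, he tries the other vertices and fails at
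most twice. Otherwise he tries the decoy letters and fails at most four times in
total.}
\label{fig:example}
\end{figure}

Figure~\ref{fig:example} shows an example. We first turn a small vertex cover
into a strategy for the guesser.

\begin{lemma}\label{lem:guesser}
If $G$ has a vertex cover $C$ with $|C|\leq t$, then $(L,d)$ is a negative
instance of \EH.
\end{lemma}

\begin{proof}
The guesser queries the letters of $C$ and then those of $X$, until a guess
succeeds. One must succeed, since every word of $L$ contains a letter of
$C\cup X$.
\begin{itemize}
\item If the successful letter is some $x\in X$, then the only consistent word is
  $x^k$, and it is now fully revealed. The game has lasted at most
  $|C|+n\leq d$ queries.
\item If the successful letter is in $C$, then only vertices have been queried,
  and only edge words remain consistent. The guesser queries the other vertices
  until the word is revealed. The whole game lasts at most $|V|=n\leq d$ queries.
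\end{itemize}
In both cases he makes at most $d$ queries and at least one succeeds, so fewer
than $d$ fail.
\end{proof}

When there is no small cover, the setter can afford to keep saying no.

\begin{lemma}\label{lem:setter}
If $G$ has no vertex cover of size at most $t$, then $(L,d)$ is a positive
instance of \EH.
\end{lemma}

\begin{proof}
A set of letters that meets every word of $L$ contains all of $X$, because of the
decoy words, and a vertex cover of $G$, because of the edge words. It therefore
has more than $n+t=d$ elements. So for any set of at most $d$ letters, some word
of $L$ contains none of them. Hence the setter may reject the first $d$ queries,
whatever they are. No position is revealed in the meantime, so the guesser cannot
finish without failing $d$ times.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Discussion}
\label{sec:discussion}

The decoy words remove the need for regular graphs, Hall's theorem and matching
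algorithms, and they lower the word length from $4$ to $2$
(Theorem~\ref{thm:main}). This length is the least possible unless
$\mathrm{P}=\NP$. Indeed, for $k=1$ the setter can reject the first $|L|-1$
queries, while a guesser who only queries letters of $L$ fails at most $|L|-1$
times, so $(L,d)$ is positive exactly when $d<|L|$.

For $k\geq 3$ one can even bypass \VC. The proofs of Lemmas~\ref{lem:guesser}
and~\ref{lem:setter} are unchanged if an edge is any nonempty set of at most $k$
vertices, spelled as a word that uses exactly those letters. We may then use the
standard encoding of \textsc{3-SAT} as a hitting set problem. Given a formula on
$t$ variables, take the $2t$ literals as vertices, and take as edges the clauses
and the $t$ pairs $\{y,\neg y\}$. The sets of at most $t$ literals that meet every
edge are precisely the satisfying assignments.

The original reduction has two features, beyond the statement of the theorem,
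that ours lacks: its words have no repeated letters, and its threshold $d$ equals
the size of the set being sought. Since our threshold grows with the graph, our
reduction does not address the question, raised by Barbay and
Subercaseaux~\cite{BS}, of whether \EH\ is fixed parameter tractable with respect
to $d$.

\end{document}
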